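# A Sharp Average-Case Law for Shellsort: Geometric Gaps Below $2N\log_2N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best practical gap sequences for Shellsort are nearly geometric, with a ratio a little above two. An average cost of $O(N\log N)$ was recently proved for other, random sequences, with constants above $10^7$. We determine the exact leading term for randomly perturbed geometric gaps. Fix an integer $R\ge2$, draw one gap $g_t\sim R^t$ at each scale, and change a zero-density set of gaps. On a random permutation, the resulting decreasing sequence makes
$$(1+\mu_R+o(1))\,N\log_RN$$
expected comparisons. The constant comes from the fixed point of an explicit map on probability distributions, and
$$R^2/\pi-0.483\le\mu_R\le R^2/\pi-0.2785 .$$
In particular, classical Shellsort can sort with fewer than $1.995\,N\log_2N$ comparisons on average. The proof shows that keys in a common chain behave independently at almost every scale, including scales far below $\sqrt N$.

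## 1 Introduction

### 1.1 Theory, practice, and the missing constant

A Shellsort pass with gap $g$ insertion-sorts each residue class, or *chain*, modulo $g$ [She59]. Experiments on the choice of gaps keep returning to one form. Tokuda's rule has ratio $9/4$, and Ciura's table is usually extended by the same ratio [Tok92, Ciu01]. Liu's five independent program searches all ended at rounded geometric rules, with ratios between $2.24$ and $2.37$ [Liu26]. Liu completed one of them by a zero-density set of companion gaps and proved a worst-case bound matching Zang's lower bound up to polylogarithmic factors [Zan26]. That paper leaves open an average-case explanation of its measurements.

Precise average costs are known for two passes, for certain three-pass sequences, and for gaps that divide one another [Knu98, Yao80, JK97]. All these costs are polynomially larger than $N$. Jiang, Li, and Vitányi showed that an $O(N\log N)$ average needs $\Theta(\log N)$ passes [JLV00]. Du and Wan and, independently, Wei recently attained this order with random gaps [DW26, Wei26a]; see also [Wei26b]. Their bounds hold in expectation for every input. They use several passes per scale, and their constants exceed $10^7$.

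The order of growth is therefore settled, but it cannot distinguish one good ratio from another. For that we need the leading constant of a sequence with one gap per scale.

### 1.2 From a dependent array to an independent limit

Suppose that the displacements of the keys in a chain were independent. A pass would then act on a single probability distribution, and geometric gaps would iterate a single map. Two obstacles separate this picture from Shellsort.

The first is arithmetic. Positions $x$ and $x+kg$ agree modulo $k$ for every gap $g$, so random gaps do not average out periodic errors. We remove these errors with rare companion gaps. Their cost is $O(\sqrt B)$ per key, and they damp periodic errors by $e^{-cB}$.

The second is dependence. At small gaps, every position has been influenced by the whole input. However, keys of nearly equal value have rarely met, so their relative order is still fresh. We condition on everything else and prove that the passes quickly forget this conditioning.

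Several tools come from earlier work. Thresholding turns chain counts into Bernoulli sums, as in [JK97]. Our crude displacement bound combines the quadratic potential of [DW26] with the large sieve, as used in [Wei26a]. The sum of the threshold variances appears in [Wei26b]. The two-copy argument is in the spirit of Aldous and Bandyopadhyay [AB05]. Completing a geometric backbone by sparse companions is Liu's idea, although our companions serve a different purpose.

### 1.3 Contributions

1. **An exact average-case law.** For every integer ratio, we find the leading terms of the comparison and move counts of a completed random geometric sequence. To our knowledge, these are the first exact asymptotics for a Shellsort of order $N\log N$.

2. **A constant below two.** Ratio two gives between $1.79$ and $1.995$ times $N\log_2N$ comparisons. Shellsort is thus within a factor of two of the information-theoretic bound.

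3. **A formula for the price of a ratio.** A typical pass costs $R^2/\pi+c_R$ comparisons per key, with $0.51<c_R<0.73$.

The results are asymptotic, and the gap list depends on $N$. They do not cover noninteger ratios or the unperturbed practical sequences.

## 2 The Sequence and the Main Theorem

### 2.1 The limiting recursion

A *profile* is the distribution function $F$ of a real random variable $Y$ with mean zero. Put independent bits at the points $y+k\gamma$, $k\in\mathbb Z$, where the bit at $z$ equals one with probability $F(z)$. Almost surely the bits are zero far to the left and one far to the right, so they can be sorted. Let $(\mathcal S_\gamma F)(y)$ be the probability that the bit at $y$ is then one.

Equivalently, give the key at $z$ the value $z-Y_z$, with independent $Y_z$ of law $F$. Then $\mathcal S_\gamma F$ is the law of position minus value after a $\gamma$-pass.

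A *move* is one shift of a key within its chain. The moves of a pass are counted by the inversions inside its chains.

**Theorem 2.1 (Main law).** *Let $R\ge2$ be an integer. Started from the centered Gaussian of standard deviation $R^2$, the recursion $F\mapsto(\mathcal S_1F)(\cdot/R)$ converges to a fixed point $F_R$. For independent $Y,Y'$ of law $F_R$, put*
$$\mu_R=\sum_{k\ge1}\Pr(Y-Y'>k).$$
*Then $R^2/\pi-0.483\le\mu_R\le R^2/\pi-0.2785$.*

*There are $\varepsilon_N\to0$ and random strictly decreasing gap lists, independent of the input and ending in $1$, with the following properties.*

1. *Up to $o(\log N)$ insertions and deletions, the list consists of independent uniform integers $g_t\in[R^t,(1+\varepsilon_N)R^t]$, one for each $R^t<N$.*
2. *On a uniform random permutation, the expected numbers of moves and comparisons are $(\mu_R+o(1))N\log_RN$ and $(1+\mu_R+o(1))N\log_RN$.*

Averaging over the lists with $R=2$ gives the following.

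**Corollary 2.2.** *For every large $N$, some fixed decreasing gap list makes fewer than $1.995\,N\log_2N$ comparisons on average.*

### 2.2 Backbone and companions

We fix parameters in this order: a small $\varepsilon>0$, a modulus $Q$, a large integer $m$, and a large power $B_0$ of $R$. Let $B$ be the least power of $R$ above $m^{3/2}$. Only at the end do we let $\varepsilon\to0$ and $m\to\infty$. With natural logarithms, put
$$L=\log N,\qquad \ell=\lceil\log L\rceil .$$

The generator keeps a *unit* $h$, initially the largest power of $R$ not exceeding $N/2$.

- An **ordinary pass** uses a uniform integer gap in $[h,(1+\varepsilon)h]$. It then divides $h$ by $R$.
- A **damping pass** first divides $h$ by $B$ and draws a uniform prime $g\in[h,(1+\varepsilon)h]$. It runs the companions $2^i3^jg\le Bg$ in decreasing order, ending with $g$. It then divides $h$ by $R$.
- A **round** consists of $m$ ordinary passes, one damping pass, and $\lceil\log B\rceil$ ordinary passes.
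- An **attempt** divides $h$ by $B_0$ and runs $\lceil\sqrt{\log B_0}\,\rceil$ ordinary passes. It then runs $\ell^2$ rounds, with "prime" replaced by "integer coprime to $Q$".

The list starts with $\ell^2$ attempts. It continues with rounds, called *regular*, until $h<\exp(L^{2/5})$. It ends with all $2^i3^j\le h$ in decreasing order.

The whole list is strictly decreasing. The companions are multiples of $g$, so a damping pass has the same output as a single $g$-pass. We treat it as one pass except when counting its cost.

### 2.3 Elementary cost bounds

A pass commutes with thresholding and preserves sortedness at earlier gaps [Knu98]. Let $D_x$ be the rank of the key at $x$ minus $x$. No pass increases $\sum|D_x|$.

An inversion at distance $kg$ has an endpoint with $|D_x|\ge kg/2$. Hence, for a $g$-pass,
$$\text{moves}\le\frac4g\sum_x|D_x|,\qquad
\#\{\text{chain inversions at distance}>Kg\}\le\frac8{Kg^2}\sum_xD_x^2. \tag{1}$$

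A $g$-pass on a $2g$-sorted and $3g$-sorted array costs $O(N)$ [Pra72]. This covers all but $O(\log B)$ of the gaps $2^i3^jg\le Bg$, and the others exceed $Bg/3$. Their total cost is therefore
$$O\Big(N\log^2B+\frac{\log B}{Bg}\sum_x|D_x|\Big). \tag{2}$$

## 3 The Independent Limit

### 3.1 One chain as a Bernoulli sum

Take independent bits with means $q_k$, where $\sum_k|q_k-\mathbf 1_{k>0}|<\infty$. Let $X$ be the position of the first one after sorting. Up to a shift, $X$ counts the zeros, so its variance is $V=\sum q_k(1-q_k)$. The output means are
$$\Psi(q)_j=\Pr(X\le j).$$
Let $P_k$ be the law of $X$ when bit $k$ is set to one.

We use the following theorem of Baillon, Cominetti, and Vaisman [BCV16]. Every atom of a sum of independent Bernoulli variables of total variance $V$ is at most $c_0/\sqrt V$, where $c_0=0.4689$.

**Lemma 3.1 (One chain).**

(a) *The map $\Psi$ is affine in each $q_k$, with $\partial_k\Psi=P_k$. It is therefore monotone, conserves $\sum(q_k-\mathbf 1_{k>0})$, and does not increase $\ell^1$ distances. Its mixed derivatives of order $d$ have $\ell^1$ norm at most $2^{d-1}$.*

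(b) *If $V>1/2$, then*
$$\|P_k\|_2^2\le\frac{c_0}{\sqrt{2V-1/2}},\qquad
\tfrac12\|P_k-P_l\|_1\le\frac{c_0}{\sqrt V},\qquad
\|\partial_k\partial_l\Psi\|_1\le\frac{2c_0}{\sqrt{V-1/2}} .$$

(c) *Take independent pairs of bits, where pair $k$ equals each of $(1,0)$ and $(0,1)$ with probability $u_k\le1/4$. Put $a=\sum u_k$. Sort both rows, and let $\Gamma(u)$ be the expected number of pairs $(1,0)$. Then*
$$a\psi(a)\le\Gamma(u)\le\frac a{\sqrt{\pi(a+1/16)}},\qquad
\psi(a):=\frac4\pi\int_0^1\sqrt{1-t^2}\,e^{-4at^2}dt .$$
*For $a>1/4$, also $0\le\partial_k\Gamma\le c_0/\sqrt{2a-1/2}$.*

*Proof.* Changing a bit from zero to one lowers $X$ by one. This gives $\partial_k\Psi=P_k$. Each further derivative takes one more difference of a probability vector, which proves (a).

The number $\|P_k\|_2^2$ is an atom of the difference of two copies, whose variance is at least $2V-1/2$. Bernoulli sums are unimodal, so $\|\partial_k\partial_l\Psi\|_1$ is twice the largest atom of $X$ with bits $k,l$ fixed. Also $P_k-P_l=(q_l-q_k)\partial_k\partial_l\Psi$. With $d=|q_k-q_l|$, the other bits have variance at least $V-(1-d^2)/2\ge d^2V$. This proves (b).

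For (c), Fejér's integral gives
$$\Gamma(u)=\tfrac12\mathbb E|X-X'|=\int_0^1\frac{1-\prod_k(1-4u_k\sin^2\pi\xi)}{4\sin^2\pi\xi}\,d\xi .$$
The product lies between $|\cos\pi\xi|^{8a}$ and $e^{-4a\sin^2\pi\xi}$. Integration by parts turns the resulting bounds into $2a\int_0^1|\cos\pi\xi|^{8a}d\xi$ and $a\psi(a)$. Watson's inequality $\int_0^1|\cos\pi\xi|^{2x}d\xi\le(\pi(x+1/4))^{-1/2}$ [Wat59] finishes the upper bound. Finally, $\partial_k\Gamma$ is an atom of a Bernoulli sum of variance $2(a-u_k)$. ∎

The function $\psi$ is decreasing and convex, $a\psi(a)$ is increasing, and $\psi(a)\ge1-a$. The polynomial $1-t^2/2-t^4/2$ is at most $\sqrt{1-t^2}$ on $[0,1]$ and is negative beyond. Hence
$$\psi(a)\ge\frac1{\sqrt{\pi a}}\Big(1-\frac1{16a}-\frac3{128a^2}\Big),
\qquad\text{so}\qquad R\,\psi(R^2/4)>1.03. \tag{3}$$

### 3.2 An invariant class of profiles

Profiles are always measured in the current unit. A *step* applies $\mathcal S_\gamma$ with $\gamma=g/h\in[1,1+\varepsilon]$ and then dilates by $R$. Dividing the unit by $B$ or $B_0$ is a further dilation. Steps preserve mean zero by Lemma 3.1(a). Write
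$$U(F)=\int F(1-F),\qquad W(F)=\mathbb E|Y|,\qquad T_j(F)=\|F^{(j)}\|_1 .$$
Lemma 3.1(c), applied to two independent rows, gives
$$U(\mathcal S_\gamma F)=\int_0^\gamma\Gamma\big((q_k(1-q_k))_k\big)\,dy,\qquad q_k=F(y+k\gamma). \tag{4}$$

On each chain, the location of the first one has mean in $[0,\gamma]$. Moreover $|V-U/\gamma|\le1/4$, because $F(1-F)$ is unimodal, and $U\le W$. Thus after a step
$$W'\le C\sqrt{W+1},\qquad \mathbb Ee^{|Y'|}\le e^{C(W+1)}. \tag{5}$$
Call $F$ *narrow* if $W\le W_0$ and $\mathbb Ee^{|Y|}\le e^{C(W_0+1)}$, where $W_0$ is large in terms of $R$. Steps preserve narrowness. After a dilation by $B$, they restore it within $O(\log\log B)$ steps.

Let $\mathcal C$ be the convex set of smooth profiles with
$$U\ge R^2/\pi-0.22,\qquad\|F'\|_2^2\le\tfrac14,\qquad T_2\le1.8,\qquad T_j\le A^{j-2}j!\quad(j\ge3),$$
where $A$ is a large absolute constant. It contains every centered Gaussian of standard deviation at least $R^2$.

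**Lemma 3.2 (Invariance).** *For small $\varepsilon$, steps and dilations by factors at least one preserve $\mathcal C$. For $F\in\mathcal C$, every chain satisfies*
$$V\ge0.225R^2,\qquad\|\partial_y^jP_k\|_1\le j!\,(1.5A)^j .$$
*The function $S(y)=\sum_kF'(y+k\gamma)$ satisfies $S\le2$ and $\int_0^\gamma S^2\le1.21$.*

The numerical checks are in Appendix A.

### 3.3 The fixed point and its cost

The derivative of $\mathcal S_\gamma$ at $F$ maps a function $v$, on each chain, to $\sum_kv(y+k\gamma)P_k$. We denote it by $\mathcal L$. The bound on $P_k-P_l$ in Lemma 3.1(b) gives
$$\|\mathcal Lv\|_1\le\frac{c_0}{\sqrt{\min V}}\|v\|_1+\int_0^\gamma\Big|\sum_kv(y+k\gamma)\Big|\,dy. \tag{6}$$

**Lemma 3.3 (Attraction).** *Let $\varepsilon$ be small and $\int v=0$. Apply $t$ linearized steps, taken at any narrow profiles of $\mathcal C$. Then $\|v\|_1+\|v''\|_1$ is multiplied by at most $C\theta^t$, where $C$ and $\theta<1$ depend only on $R$. The same holds for the difference of two narrow profiles of $\mathcal C$ under the same steps.*

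*Proof.* Let $\gamma$ be the gap about to be used, and put
$$n_0=\|v\|_1,\qquad n_2=\|v''\|_1,\qquad n_*=\sup_{\nu\in\mathbb Z}|\nu|^{3/2}|\hat v(\nu/\gamma)| .$$
Primes denote values after the step. Since $c_0/\sqrt{0.225}<0.99$, inequality (6) and Poisson summation give
$$n_0'\le0.99\,n_0+Cn_* .$$
Differentiate twice, and use Lemma 3.2 and $\|v'\|_1\le2\sqrt{n_0n_2}$. Dilation contributes the factor $1/R$, so
$$n_2'\le0.6\,n_2+Cn_0 .$$

A pass conserves chain sums. Hence $\widehat{\mathcal Lv}$ and $\hat v$ agree on $\gamma^{-1}\mathbb Z$. Narrowness makes $\widehat{\mathcal Lv}$ Lipschitz with constant $Cn_0$. Because $R$ is an integer, the next gap $\gamma'$ satisfies
$$R\,|\widehat{\mathcal Lv}(R\nu/\gamma')|\le R\,|\hat v(R\nu/\gamma)|+C\varepsilon|\nu|n_0 .$$
Use this for $|\nu|\le\varepsilon^{-1/3}$, and the bound $n_2'/\nu^2$ for larger $|\nu|$. We get
$$n_*'\le R^{-1/2}n_*+C\varepsilon^{1/6}(n_0+n_2).$$
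At $\varepsilon=0$ the three inequalities form a triangular system with diagonal entries below one. Its spectral radius stays below one for small $\varepsilon$.

For two profiles, average $\mathcal L$ over the segment between them. The same inequalities hold. ∎

Thus the recursion with $\gamma=1$ has a unique narrow fixed point $F_R\in\mathcal C$, which attracts the Gaussian. Put
$$\mu_\gamma(F)=\sum_{k\ge1}\Pr(Y-Y'>k\gamma)\le U(F).$$
Since $S\le2$, this is Lipschitz on $\mathcal C$ for the $L^1$ distance. A step with gap $\gamma$ moves $F_R$ by $o_\varepsilon(1)$ in the norm of Lemma 3.3. So after $t$ steps from a narrow profile of $\mathcal C$,
$$\mu_\gamma(F)=\mu_R+O(\theta^t)+o_\varepsilon(1). \tag{7}$$

**Proposition 3.4 (The constant).** $R^2/\pi-0.483\le\mu_R\le R^2/\pi-0.2785$.

*Proof.* The upper bound in Lemma 3.1(c) is concave in $a$. By (4), the fixed point satisfies $U\le RU/\sqrt{\pi(U+1/16)}$. Hence
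$$R^2/\pi-0.22\le U\le R^2/\pi-1/16 .$$
Let $G(x)=\Pr(Y-Y'>x)$. Then $\int_0^\infty G=U$, $G(0)=1/2$, and $-G'(0)=\|F_R'\|_2^2\le1/4$. Also $\int_0^\infty|G'''|\le T_2^2/2\le1.62$. Euler–Maclaurin summation gives
$$\Big|\mu_R-U+\tfrac14-\tfrac1{12}\|F_R'\|_2^2\Big|\le\frac{\sqrt3}{216}\cdot1.62<0.013 .$$
Both bounds follow. ∎

### 3.4 Two nearly equal copies become independent

Attach to each $y$ the law of a pair of bits. Assume that this law is a mixture of i.i.d. pairs and is stochastically increasing in $y$. Let $F(y)$ be the mean of each bit and $u(y)$ the probability of $(1,0)$. Then $0\le u\le F(1-F)$. A pass treats the pairs on a chain as independent and sorts both rows. It preserves both assumptions.

**Lemma 3.5 (Forgetting).** *Let $m$ be large. Suppose that $F\in\mathcal C$, $W(F)=O(1)$, and $\int u=s>0$ at the start of a round. After rounds that divide the unit by $Z\ge1/s$,*
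$$\int\big(F(1-F)-u\big)\le C(sZ)^{-c},$$
*where $C,c>0$ do not depend on $s$ or $Z$.*

*Proof.* We take $\gamma=1$; the strict inequalities leave room for small $\varepsilon$. Let $a(y)=\sum_ku(y+k)$, with mean $\bar a=\int u$ over a period.

Both $F+u$ and $F-u$ increase, so $|a'|\le S$. It follows that $a$ has oscillation at most $1/2$ and that
$$|a-\bar a|\le\|S\|_2/\sqrt{12}<0.32 .$$
It also follows that $\max a\le C\sqrt{\bar a}$ when $\bar a\le1$.

Put $a^*=\int_0^1a^2/\bar a$. By Lemma 3.1(c) and convexity of $\psi$, a step gives $\bar a'\ge R\bar a\,\psi(a^*)$. The oscillation bound gives
$$a^*\le\bar a+\min\Big\{\frac12,\frac1{16\bar a}\Big\}\le\max\Big\{1,\frac{\bar a}{0.93}\Big\}.$$
By (3) and the monotonicity of $a\psi(a)$,
$$\bar a'\ge1.03\min\{\bar a,\ 0.2325R^2\}.$$
So $\bar a$ grows geometrically to $0.2325R^2$ and stays above that level. During the growth, $\psi(a^*)$ is bounded below and is at least $1-C\sqrt{\bar a}$. The product of these factors is bounded below. Hence the level is reached once the unit has fallen by a factor $C/s$.

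From then on $a\ge0.15R^2$ on every chain. The derivative bound in Lemma 3.1(c) gives
$$\Gamma\big(q(1-q)\big)-\Gamma(u)\le\int_a^V\frac{c_0\,dx}{\sqrt{2x-1/2}}
\le\frac{2c_0(V-a)}{R(\sqrt{0.175}+\sqrt{0.325})}\le\frac{0.95}R(V-a).$$
Each step therefore multiplies $\int(F(1-F)-u)$ by at most $0.95$. A round multiplies it by at most $0.95^mB<1/2$. ∎

## 4 Stability on the Integers

A *state* is a function $p:\mathbb Z\to[0,1]$ with $p-\mathbf 1_{x>0}$ summable. Its *mean-field evolution* applies $\Psi$ to every chain of each successive gap. This conserves the *center* $c(p)=\sum_x(\mathbf 1_{x>0}-p(x))$.

If $F$ follows the steps of Section 3, then $x\mapsto F((x-c)/h)$ is an exact mean-field solution for each fixed $c$. With $y=(x-c)/h$ and a small constant $\kappa>0$, put
$$\|\delta\|^2=\frac1h\sum_x(1+\kappa y^4)\,\delta(x)^2,\qquad
\operatorname{dist}(p,F)=\Big\|p-F\Big(\frac{\cdot-c(p)}h\Big)\Big\|.$$
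The norm always uses the current unit, which we assume to be large. We now write $\mathcal L$ for the linearized pass on $\mathbb Z$.

### 4.1 Rough errors and periodic errors

**Lemma 4.1 (Linear contraction).** *For each small $\varepsilon$ there is a modulus $Q$ such that the following holds for all large $m$. If a round starts at a narrow $F\in\mathcal C$ and $\sum_x\delta(x)=0$, its linearization satisfies*
$$\mathbb E\|\mathcal L_{\rm round}\delta\|^2\le\tfrac14\|\delta\|^2 .$$

*Proof.* No constant in this proof depends on $m$. For small $\zeta$, define the local periodic average
$$\mathcal A\delta(x)=\frac Q{\zeta h}\sum_{x'\equiv x\ (Q)}e^{-\pi(x-x')^2/(\zeta h)^2}\,\delta(x').$$
Its Fourier multiplier is $\sum_{j\in\mathbb Z}e^{-\pi\zeta^2h^2(\vartheta-j/Q)^2}\in[0,1+o(1)]$. Its commutator with the weight is $O(\zeta)$. So the rough part $\rho=\delta-\mathcal A\delta$ has $\|\rho\|\le(1+O(\zeta))\|\delta\|$.

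*Rough errors.* We claim that one ordinary pass at a narrow profile satisfies
$$\mathbb E\|\mathcal L\rho\|^2\le0.9\,\|\delta\|^2. \tag{8}$$
Expand the square on each chain. The coefficient of $h^{-1}\rho(x)\rho(x+kg)$ is $R$ times a weighted inner product of two of the vectors $P_j$. It is bounded. For bounded $y$ and $k$, it is uniformly continuous in $g/h$.

By Lemma 3.1(b), the diagonal contributes at most $(c_0/\sqrt{0.325}+C\kappa)\|\rho\|^2\le0.85\|\rho\|^2$. This fixes $\kappa$. By Cauchy–Schwarz, pairs with a point in $|y|>K$ contribute $O(K^{-3/2})\|\rho\|^2$. Choose $K$ large and put $Q=(2K)!$.

The remaining pairs have $1\le|k|\le2K$. Split the range of $g$ into a bounded number of intervals on which their coefficients are nearly independent of $g$. On one interval, Cauchy–Schwarz reduces the contribution to the $\ell^2$ norm of $x\mapsto\mathbb E\rho(x+kg)$.

Let $d$ be the distance from $k\vartheta$ to $\mathbb Z$. The average over $g$ has multiplier $O(\min\{1,1/(hd)\})$. Since $k\mid Q$, the multiplier of $1-\mathcal A$ is $O(\zeta hd)+o(1)$. Their product is $O(\zeta)+o(1)$. A small $\zeta$ proves (8).

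For the first $m$ passes, set $\delta_0=\delta$ and $\delta_{i+1}=\mathcal L_i(\delta_i-\mathcal A\delta_i)$. Each $\delta_i$ has sum zero, $\mathbb E\|\delta_i\|^2\le0.9^i\|\delta\|^2$, and
$$\mathcal L_{m-1}\cdots\mathcal L_0\,\delta=\delta_m+\sum_{i<m}\mathcal L_{m-1}\cdots\mathcal L_i\,\mathcal A\delta_i. \tag{9}$$

*Smooth errors.* With $e(t)=e^{2\pi it}$, write
$$\mathcal A\delta_i(x)=\sum_{a\bmod Q}e(ax/Q)\,v_a(y).$$
Each $v_a$ is a sum of Gaussians, and $\int v_0=0$. In the norm
$$[v]=\sup_{j\ge0}\frac{\|v^{(j)}\|_1}{(3A)^jj!}$$
we have $[v_a]\le C\|\delta_i\|$.

A linearized pass preserves this form. On a chain it maps $v_a$ to $\sum_ke(akg/Q)\,v_a(y+k\gamma)P_k$, up to a phase at each output site. By Lemma 3.3, the term $a=0$ contributes at most $C\theta^{m-i}\|\delta_i\|$ to the norm of (9). For $a\ne0$, Leibniz's rule and Lemma 3.2 show that $[v_a]$ grows by at most $2R$ per step.

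*Damping.* Fix $a\ne0$, and let $v$ be its coefficient after the $m$ passes. Keep the unit from before the division by $B$, so that the chain has spacing $\gamma/B$. Its output is $\sum_ke(\beta k)v_kP_k$, where $v_k$ are the values of $v$ on the chain and $\beta=ag/Q$. Since $g$ is coprime to $Q$, the distance from $\beta$ to $\mathbb Z$ is at least $1/Q$.

Sum by parts $s$ times. At the price of a factor $Q^s$, this replaces $v_kP_k$ by its $s$th difference in $k$. Put $\phi_l(z)=q_l+(1-q_l)z$. The generating function of that difference is the generating function of the bits outside $k,\dots,k+s$, times
$$\Big(\prod_{l=k}^{k+s}\phi_l(z)\Big)\,\Delta_k^s\frac{v_k}{\phi_k(z)} .$$
This is a polynomial of degree at most $s$. The $\ell^1$ norm of its coefficients is at most $C^s$ times its maximum on $|z-1|=1/2$.

On that circle $1/2\le|\phi_l|\le3/2$. The bounds defining $\mathcal C$ show that the $j$th $y$-derivative of $1/\phi$ is at most $C^{j+1}j!$. An $s$th difference is $(\gamma/B)^s$ times an average of the $s$th derivative. Summing over $k$, the output on the chain has $\ell^1$ norm at most
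$$B\,(CQs/B)^s\,[v].$$
Take $s=\lfloor B/(3CQ)\rfloor$. The weight costs only a power of $B$, so the damped term has norm at most $B^{O(1)}e^{-cB}[v]$.

Finally, the damping pass and each of the last $\lceil\log B\rceil$ passes has operator norm $B^{O(1)}$, by Cauchy–Schwarz on each chain. Hence, for some $\theta_1<1$,
$$\big(\mathbb E\|\mathcal L_{\rm round}\delta\|^2\big)^{1/2}\le B^{O(\log B)}\,m\,\big(\theta_1^m+(2R)^me^{-cB}\big)\|\delta\| .$$
Since $B\asymp m^{3/2}$, the coefficient tends to zero. ∎

### 4.2 The nonlinear terms

We now fix $m$. Constants may depend on it.

**Proposition 4.2 (Stability).** *Suppose a round starts at a narrow $F\in\mathcal C$, and $\operatorname{dist}(p,F)\le\eta$ with $\eta\ge1/h$. Suppose each gap takes each value with probability at most $K_0$ divided by its unit, where $K_0\ge1$. Then, with probability $1-O(K_0\sqrt\eta)$,*
$$\operatorname{dist}(p,F)=O\big(2^{-r/2}\sqrt\eta+1/h\big)$$
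*throughout the $r$th following round, for every $r$.*

Here $K_0=O(1)$ in the attempts and $K_0=O(L)$ in the regular rounds.

*Proof.* We may assume that $\eta$ is small. Shift the center of the profile by $O(1)$ so that the difference $\delta$ has sum zero. This changes distances by $O(1/h)$.

One pass maps $\delta$ to $\mathcal L\delta+\xi$. On a chain, put $\Delta=\sum|\delta_k|$ and $\langle y\rangle=1+|y|$. Along the segment between the two states, the location of the first one has second moment $O((1+\Delta)^2)$. Taylor's formula gives the first inequality in
$$\sum_j\langle y_j\rangle^2|\xi_j|\le C(1+\Delta)^2\sum_{j\ne k}|\delta_j\delta_k|
\le C'\Big(\sum_{j\ne k}\langle y_j\rangle^3\langle y_k\rangle^3\delta_j^2\delta_k^2\Big)^{1/2}.$$
For bounded $\Delta$, the second is Cauchy–Schwarz. For large $\Delta$, the sites with $|y|\ge\Delta/8$ carry at least half of $\Delta$, because $|\delta_k|\le1$. On those sites $\sum\langle y\rangle^{-3}=O(\Delta^{-2})$. Cauchy–Schwarz then shows that the square root is $\Omega(\Delta^4)$, which suffices.

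A gap dividing $x-x'$ is determined by its cofactor. So
$$\Pr(g\mid x-x')\le K_0|x-x'|/h^2\qquad(x\ne x'). \tag{10}$$
Squaring and summing over chains gives $\mathbb E\|\xi\|^2\le CK_0\|\delta\|^4$. Thus $\|\xi\|\le\|\delta\|^{3/2}$ except with probability $O(K_0\|\delta\|)$.

Let $\delta_r$ be the difference after $r$ rounds. Set it to zero after such an exception, and stop when $2^r\|\delta_r\|^2>\eta$. By Lemma 4.1, the stopped process $2^r\|\delta_r\|^2$ is a supermartingale. It starts at $O(\eta^2)$, so it exceeds $\eta$ with probability $O(\eta)$. The probabilities of the exceptions sum to $O(K_0\sqrt\eta)$. ∎

## 5 From a Random Input to the Limit

Let the keys be independent and uniform on $(0,N)$. Extend every thresholded array by zeros on the left and ones on the right. Put
$$\Lambda=e^{\ell^2},\qquad\sigma=e^{-\ell^3},\qquad n=\lceil L^{1/10}\rceil .$$
A quantity is *negligible* if it is $O(L^{-C})$ for every $C$. An event is *likely* if its complement has negligible probability.

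Let $F_t$ be the profile at time $t$, starting from the Gaussian of Theorem 2.1 and following the actual gaps. It lies in $\mathcal C$ and is narrow at the start of every round.

### 5.1 Crude control of distant keys

Threshold the array at rank $i$, and let $\varphi$ be the result minus $\mathbf 1_{x>i}$. Put
$$\Phi_i=\sum_x|x-i-\tfrac12|\,|\varphi(x)| .$$
No pass increases $\Phi_i$. Also $\|\varphi\|_1\le2\sqrt{\Phi_i}$ and $\sum_i\Phi_i=\frac12\sum_xD_x^2$.

**Lemma 5.1 (Crude displacement).** *From the end of the $\ell$th regular round onward, $\mathbb E\Phi_i\le L^{O(1)}h^2$ for every input and every $i$.*

*Proof.* For a prime damping gap $g$, let $z_r$ be the sum of $\varphi$ over the class $r$. These sums add to zero, and the new $\Phi_i$ is at most $g\sum z_r^2$.

For a sequence $\varphi$ supported on an interval of length $w$, the large sieve [Mon78] states that
$$\sum_{g\le2h\text{ prime}}g\sum_{r\bmod g}|z_r-\bar z|^2\le(w+4h^2)\|\varphi\|_2^2,$$
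where $\bar z$ is the mean of the class sums. Apply it to the $O(L)$ dyadic ranges of $|x-i|$. There are $\Omega(h/L)$ possible gaps, so Cauchy–Schwarz gives
$$\mathbb E\sum_rz_r^2\le CL^2\big(\sqrt{\Phi_i}+\Phi_i/h^2\big).$$
Thus a round maps $Z=\mathbb E\Phi_i/h^2$ to at most $CL^2(\sqrt Z+Z/h)$. After the attempts, $Z\le e^{O(\ell^4)}$. The claim follows by iteration. ∎

For a state with center $c$, let
$$\operatorname{tail}(d)=\sum_{x<c-d}p(x)+\sum_{x>c+d}(1-p(x)).$$

**Lemma 5.2 (Trimming).** *Let $h$ be the unit at the end of $3\ell$ regular rounds. Before these rounds, let $p$ be a state, independent of their gaps, that equals $\mathbf 1_{x>0}$ outside $[1,N]$. If $\operatorname{tail}(\Lambda h/2)\le h/\sqrt\Lambda$, then after the rounds it is likely that $\operatorname{tail}(\Lambda h)\le N^{-6}$.*

*Proof.* No pass increases a tail. Suppose a chain has $k$ ones to the left of $z$. After sorting, it has at most $(k-1)_+\le\binom k2$ ones to the left of $z-g$. The same holds for zeros on the right.

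Two given sites share a chain of a random prime gap with probability $O(L^2/h)$. So a damping pass, with gap at most $g_{\max}$, gives
$$\mathbb E\operatorname{tail}'(d+g_{\max})\le CL^2\operatorname{tail}(d)^2/h .$$
By Markov's inequality, it is likely that each damping pass raises our bound on $\operatorname{tail}/h$ to the power $3/2$. We have $(3/2)^{3\ell}>L$, and $d$ grows in total by only $L^{O(1)}h$. ∎

A thresholded array is itself a mean-field solution. By Lemmas 5.1 and 5.2, for a given threshold it is likely that no misplaced bit lies farther than $\Lambda h$ from the center.

### 5.2 Fresh independent keys

Let $t_0=0$, and let $t_j$ be the end of the $(jn)$th regular round. Let $H_j$ be the unit at that time. Time intervals are cut off when the rounds end.

Choose an independent uniform $\tau_0\in(0,N)$. Put $J_0=(0,N)$ and $M_0=N$. For $j\ge1$, let $J_j$ be the interval of values centered at $\tau_0$ with length $M_j=\sigma H_j$.

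A key in $J_j$ is *fresh* if before time $t_j$ it never shared a chain with another key in $J_j$. Let $\mathcal G_j$ record:

- $\tau_0$ and the gaps used before $t_j$;
- which input positions hold keys in $J_j$; and
- the values of all keys except the fresh keys in $J_j$.

The pattern of entries below, in, and above $J_j$ evolves without reference to the values inside $J_j$. This pattern determines the fresh keys and their positions. Hence, given $\mathcal G_j$, the fresh values are independent and uniform on $J_j\cap(0,N)$, and all other entries at time $t_j$ are known.

For $\tau\in J_j$, let $p^{j,\tau}_t$ be the mean-field evolution, from time $t_j$, of
$$x\mapsto\Pr(\text{the key at }x\text{ exceeds }\tau\mid\mathcal G_j).$$
Hoeffding's inequality shows that it is likely that, for all $\tau\in J_j$,
$$c(p^{j,\tau})=\#\{\text{keys}\le\tau\}+O(M_j^{2/3})=c(p^{j,\tau_0})+\tau-\tau_0+O(M_j^{2/3}). \tag{11}$$
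Until time $t_{j+2}$ the unit is at least $H_je^{-O(n)}$. These errors are therefore smaller than the unit by a power of $H_j$, and we absorb them without further comment.

**Lemma 5.3 (Independence).**

(a) *There is a likely event, determined by $\mathcal G_j$ and the gaps, on which the following holds. Clip all values to $J_j$, and condition on $\mathcal G_j$ and all gaps. In every pass between $t_j$ and $t_{j+2}$, the entries of each chain are independent. In particular, $p^{j,\tau}_t$ gives the exact conditional probabilities.*

(b) *For $j\ge1$, on a likely set of inputs, the expected number of nonfresh keys in $J_j$ is at most $L^{O(1)}\sigma^2H_j$.*

*Proof.* (a) Apply the remark after Lemma 5.2 to the endpoints of $J_j$. It is likely that the clipped array is minimal to the left and maximal to the right of a window of length $O(\Lambda H_j)$. For $j=0$ this is automatic. Later passes act only inside the window.

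A later entry at $x$ therefore depends only on the entries at positions $x+\sum k_ig_i$ with $|k_i|\le e^{O(n)}$. If two entries of a chain depend on a common position, the gaps satisfy a nontrivial relation with coefficients of size $e^{O(n)}$. There are $O(n)$ gaps and hence $e^{O(n^2)}$ such relations. Each holds with probability at most $e^{O(n)}/H_j$. Since $n^2=o(\log H_j)$, it is likely that none holds.

(b) It is likely that each key has at most $3M_j$ others within distance $M_j$ in value. Such a pair lies in $J_j$ with probability at most $M_j/N$. The distance between their positions is at most $3M_j$ plus their two displacements.

By (10) and Lemma 5.1, a pass with unit $h$ therefore creates at most $L^{O(1)}M_j^2/h$ nonfresh keys in expectation. Sum over $h\ge H_j$. The passes before Lemma 5.1 applies have $h\ge Ne^{-O(\ell^4)}$. They contribute at most $e^{O(\ell^4)}M_j^2/N\le M_j^2/H_j$. ∎

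### 5.3 Starting and renewing the approximation

Call $(j,\tau)$ *accurate at time $t$* if $\operatorname{dist}(p^{j,\tau}_t,F_t)\le2^{-n/3}$.

**Lemma 5.4 (Start).** *For $N/\Lambda\le\tau\le N-N/\Lambda$, it is likely that $(0,\tau)$ is accurate at time $t_1$.*

*Proof.* The initial state is constant on $[1,N]$. It is the restriction of a narrow profile $G$, and it remains the restriction of the steps applied to $G$.

By (3), (4), and $V\le U+1/4$, each step gives
$$U'\ge RU\psi(U+1/4)\ge1.03\min\{U,3/4\}.$$
Initially $U=\Omega(1/\Lambda)$. So $U\ge3/4$ after a bounded number of attempts.

Consider a later attempt. After its dilation, $U\asymp B_0$. On every chain of the first pass, the location of the first one has mean $O(1)$ and variance $\gamma U+O(1)$. Use the Berry–Esseen theorem in both the uniform and the $L^1$ norm [Pet75]. After this step, $G$ differs from a centered Gaussian of standard deviation $\Theta(\sqrt{B_0})$ by a function $v$ with
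$$\textstyle\int v=0,\qquad\|v\|_1=O(1),\qquad\|v\|_\infty=O(B_0^{-1/2}).$$

In the second pass, $V\asymp\sqrt{B_0}$ along the segment between the two profiles. Averaging over the gap and using Plancherel's theorem,
$$\mathbb E\sum_{\nu\ne0}|\hat v(\nu/\gamma)|^2\le C\|v\|_2^2+o(1)=O(B_0^{-1/2}).$$
By (6), the expected $L^1$ distance after this pass is $O(B_0^{-1/4})$. The remaining $O(\sqrt{\log B_0})$ ordinary passes multiply it by at most $B_0^{o(1)}$.

The Gaussian lies in $\mathcal C$. By (5) and Lemma 3.3, these passes bring it within $o(1)$ of $F_t$ as $B_0\to\infty$. Narrow profiles have exponential tails, so their weighted distance is at most a constant times the cube root of their $L^1$ distance, up to $O(h^{-1/2})$.

Fix $B_0$ large. By Proposition 4.2 with $K_0=O(1)$, each attempt ends at distance $O(2^{-\ell^2/2})$ with conditional probability at least $1/2$. So it is likely that some attempt succeeds. After a success, the next attempt reaches its rounds at negligible distance, and it is likely to succeed too. One more application of Proposition 4.2, to the first $n$ regular rounds, finishes the proof. ∎

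**Proposition 5.5 (Renewal).** *Let $j\ge1$ and $\tau=\tau_0+\beta M_j$ with $|\beta|\le1/4$. Uniformly in $j$ and $\beta$, it is likely that $(j,\tau)$ is accurate throughout $[t_{j+1},t_{j+2}]$.*

*Proof.* Let $E_{j-1}$ be the event that $(j-1,\tau')$ is accurate at time $t_j$ for both endpoints $\tau'$ of $J_j$. We show that the probability that $E_{j-1}$ holds and the conclusion fails is negligible. Applied to the endpoints of $J_{j+1}$, this bounds $\Pr(E_{j-1}\setminus E_j)$. Lemma 5.4 and a sum over the $O(L)$ values of $j$ then finish the proof. We work on the likely events of (11) and Lemma 5.3.

Put $s=1/2-\beta$. At time $t_j$, define $\tilde p(x)$ to be $0$, $s$, or $1$ according as the key at $x$ is below, in, or above $J_j$. This state differs from $p^{j,\tau}$ only at nonfresh keys. By Lemma 5.3(b) and $\ell^1$ contraction, their mean-field evolutions satisfy
$$\mathbb E\|p^{j,\tau}_t-\tilde p_t\|_1\le L^{O(1)}\sigma^2H_j. \tag{12}$$

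Given the array at time $t_j$, sample two independent rows of bits with means $\tilde p(x)$, and run the passes on both. Now condition only on $\mathcal G_{j-1}$ and the gaps. The absence of relations in the proof of Lemma 5.3(a) makes the pairs on each chain independent. Their laws therefore follow the recursion of Section 3.4. Each bit has mean $\bar p_t=\mathbb E\tilde p_t$, and the pair $(1,0)$ has probability $u_t=\mathbb E[\tilde p_t(1-\tilde p_t)]$. Thus
$$\operatorname{Var}\tilde p_t(x)=\bar p_t(x)(1-\bar p_t(x))-u_t(x). \tag{13}$$

Let $F=F_{t_j}$, and center $y$ at threshold $\tau$. On $E_{j-1}$, the probabilities of exceeding the two endpoints of $J_j$ are
$$F_+(y)=F(y+(1-s)\sigma),\qquad F_-(y)=F(y-s\sigma),$$
up to a total error $O(\sigma^2H_j)$. Replace them by these exact values. By coupling, the total error in the pair laws does not grow under the passes.

The ideal pair law is a mixture of i.i.d. pairs and increases with $y$. Its marginal $sF_++(1-s)F_-$ has mean zero, lies in $\mathcal C$, and is within $O(\sigma^2)$ of $F$ in $L^1$. It has $\int u=s(1-s)\sigma$. So Lemma 3.5 applies.

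Let $t$ be the end of the first round with $H_j/h\ge\sigma^{-3/2}$. This takes $\Theta(\ell^3)$ rounds. In the new unit, all the $\ell^1$ errors above are at most $L^{O(1)}\sigma^{1/2}$. Lemma 3.5, (12), and (13) give, for some $c>0$,
$$\mathbb E\Big[\frac1h\sum_x\big(p^{j,\tau}_t(x)-F_t(y)\big)^2;\ E_{j-1}\Big]\le\sigma^c .$$

It remains to insert the weight. On $|y|\le\Lambda$ it is $O(\Lambda^4)=\sigma^{-o(1)}$. For the rest, look $3\ell$ rounds before time $t$. The state is a conditional expectation of the true thresholded array, so Lemma 5.1 gives $\mathbb E\operatorname{tail}(\Lambda h/2)\le L^{O(1)}h/\Lambda$. By Lemma 5.2, it is likely that the tail beyond $\Lambda h$ at time $t$ is at most $N^{-6}$. The profile $F_t$ has exponential tails.

Hence it is likely that $\operatorname{dist}(p^{j,\tau}_t,F_t)\le\sigma^{c/4}$. Proposition 4.2 now gives accuracy from time $t_{j+1}$ on. ∎

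### 5.4 Summing all passes

**Proposition 5.6 (Cost of one pass).** *Uniformly from time $t_2$ to the end of the rounds, $\mathbb E\sum|D_x|\le(\mathbb EW(F_t)+o(1))Nh$. An ordinary pass makes $(\mathbb E\mu_\gamma(F_t)+o(1))N$ expected moves. Its expected comparisons exceed its expected moves by $(1+o(1))N$.*

*Proof.* Let $t\in[t_{j+1},t_{j+2}]$ with $j\ge1$, and put $c=c(p^{j,\tau_0})$. Condition on $\mathcal G_j$ and the gaps. For $|x-c|\le M_j/5$, write the clipped value at $x$ as $\tau_0+(x-c)-hY_x$.

The distribution function of $Y_x$ at $y$ is $p_t^{j,\tau}(x)$ with $\tau=\tau_0+(x-c)-hy$. Integrate Proposition 5.5 over $\tau$ and use (11). On average over $x$, the expected $L^1([-L,L])$ distance between this function and $F_t$ is negligible. Since $F_t$ is Lipschitz and has exponential tails, the uniform distance is negligible too.

By Lemma 5.3(a), $Y_x$ and $Y_{x+kg}$ are independent. Apart from the negligible probability of clipping, the two keys are inverted exactly when $Y_{x+kg}-Y_x>k\gamma$. So for each fixed $C$, the expected number of inversions $(x,x+kg)$ with $k\le L^C$, averaged over $|x-c|\le M_j/8$, is $\mathbb E\mu_\gamma(F_t)+o(1)$.

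Up to a negligible fraction, these positions are the ranks of the keys within $M_j/8$ of $\tau_0$. Averaging over $\tau_0$ gives equal weight to all positions, apart from a negligible fraction at the ends. By (1) and Lemma 5.1, inversions with $k>L^C$ contribute $o(N)$ when $C$ is large. This proves the formula for moves. The same truncation and (11) give the bound on $\sum|D_x|$.

Each of the $N-g$ insertions makes one stopping comparison, unless the key reaches the front of its chain. A key that does so from beyond position $N/L$ makes at least $N/(Lg)-1$ moves. Since $g\le Ne^{-n}$, there are $o(N)$ exceptions in expectation. ∎

*Proof of Theorem 2.1.* Lemma 3.3 and Proposition 3.4 give the statements about $F_R$ and $\mu_R$. We divide the passes into four classes.

First, consider the $O(n)$ passes before $t_2$. By Lemma 5.3(a) with $j=0$, each threshold follows a profile, and (5) gives $W=O(1)$. The exceptional event in that lemma has probability $N^{-1+o(1)}$ here. Integrating over thresholds gives $\mathbb E\sum|D_x|=O(Nh)$. By (1), these passes cost $O(nN)=o(NL)$.

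Second, consider the first $m$ passes of a later round. By (7) and Proposition 5.6, they make $\big(m(\mu_R+o_\varepsilon(1))+O(1)\big)N$ expected moves. They make $(m+o(1))N$ further comparisons.

Third, consider the rest of that round. The damping pass starts from a narrow profile and costs $O(N\log^2B)$ by (2). By (5), the widths in the following passes are $O(B^{1/2}),O(B^{1/4}),\dots$. So this class costs $O(N\sqrt B)=O(Nm^{3/4})$. The constants in the second and third classes do not depend on $m$.

Fourth, the final gaps $2^i3^j$ cost $O(NL^{4/5})$, by (2) with $g=1$ and Proposition 5.6.

A round divides the unit by $R^{m+O(\log m)}$. The expected number of moves is therefore
$$\big(\mu_R+o_\varepsilon(1)+O(m^{-1/4})+o(1)\big)N\log_RN,$$
and the same holds for comparisons with $1+\mu_R$ in place of $\mu_R$. The inserted and deleted gaps form a fraction $O(m^{-1}\log^2m)+o(1)$ of the list. Let $\varepsilon\to0$ and $m\to\infty$ slowly enough with $N$. We obtain
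$$\boxed{\ \mathbb E[\text{comparisons}]=(1+\mu_R+o(1))\,N\log_RN.\ }$$
∎

## 6 Conclusion

The average cost of completed random geometric gaps is governed by one distributional fixed point. A typical pass makes about $R^2/\pi$ moves per key, less a small constant. Ratio two is the best integer ratio in this family, and it brings classical Shellsort below $2N\log_2N$ comparisons.

The first open problem is to allow every real ratio $R\ge2$. Integrality is essential only in the estimate for $n_*$ in Lemma 3.3. For $0.51\le c\le0.73$, the curve $(R^2/\pi+c)/\log R$ has its minimum between $2.0$ and $2.13$. At $R=2.33$ it is within three percent of that minimum. This is consistent with the ratios found in experiments, but it is not a theorem about them.

The second problem is to remove the companions and the random perturbation. The third is to decide whether any gap sequence has a smaller leading constant than the best one given by the independent recursion.

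## Appendix A. Technical Details for the Invariant Class

We prove Lemma 3.2. A dilation by a factor at least one only improves the conditions defining $\mathcal C$. For the first three conditions we take $\gamma=1$ and obtain strict inequalities. A gap $\gamma\le1+\varepsilon$ changes the quantities involved by factors $1+O(\varepsilon)$.

**Chain variance.** Let $w=F(1-F)$. Then $\|w''\|_1\le T_2+2\|F'\|_2^2\le2.3$. The Euler–Maclaurin kernel for $\sum_kw(y+k)-\int w$ takes values in an interval of length $1/8$, and $\int w''=0$. Hence
$$|V-U|\le2.3/16<0.144,\qquad V>R^2/\pi-0.364>0.225R^2\ge0.9 .$$

**The periodized density.** The function $S$ has mean one and oscillation at most $T_2/2\le0.9$. So $S\le1.9$ and $\int_0^1S^2\le1+0.45^2=1.2025$.

**The first two derivatives.** On a chain, the output density is $\sum_kF'(y+k)P_k$. Lemma 3.1(b) shows that after the step
$$\|F'\|_2^2\le\frac{1.2025\,c_0}{2\sqrt{1.3}}<\frac14,\qquad
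T_2\le\frac12\Big(1.8+\frac{2c_0\cdot1.2025}{\sqrt{0.4}}\Big)<1.8 .$$

**The lower bound on $U$.** For $V\ge0.9$, inequality (3) gives $\sqrt\pi\,V\psi(V)\ge\sqrt V-0.089/\sqrt V$. On $|V-U|\le0.144$, the second derivative of the right side is at most $0.39/\sqrt U$ in absolute value. The mean of $V$ over a period is $U$. So (4) and Taylor's formula give
$$U'\ge\frac R{\sqrt\pi}\cdot\frac{U-0.094}{\sqrt U}.$$
The right side increases with $U$. At $u=R^2/\pi-0.22>1.05$ it exceeds $u$, because
$$(u+0.22)(u-0.094)^2-u^3>0.032u^2-0.033u>0 .$$

**Higher derivatives.** Here any $\gamma\ge1$ is allowed. For $i\ge1$,
$$\sum_k|F^{(i)}(y+k\gamma)|\le T_i+T_{i+1}\le2A^{i-1}(i+1)!.$$
Let $b_j$ be the sum, over the partitions of a $j$-element set, of the product of the factors $4A^{i-1}(i+1)!$, one for each block of size $i$. The chain rule and Lemma 3.1(a) give $\|\partial_y^jP_k\|_1\le b_j$. By the exponential formula,
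$$\sum_{j\ge1}\frac{b_jz^j}{j!}=\exp\Big(\frac4A\sum_{i\ge1}(i+1)(Az)^i\Big)-1 .$$
At $z=2/(3A)$ this equals $e^{32/A}-1$. For $A\ge64$ we get
$$b_j\le\frac{64}A\,j!\,(1.5A)^j,$$
which proves the bound on $\partial_y^jP_k$.

Now differentiate the output $j\ge3$ times. In each partition, integrate the factor of a largest block over $y$ and bound the other blocks as above. The partition into singletons contributes at most $5.6^{j-1}$. Hence
$$T_j(\mathcal S_\gamma F)\le T_j+\sum_{i=1}^{j-2}\binom jiT_{j-i}\,b_i+5.6^{j-1}
\le A^{j-2}j!\,\Big(1+\frac{C\,1.5^j}A\Big).$$
Dilation multiplies this by at most $2^{1-j}$. For large $A$, the result is at most $A^{j-2}j!$. ∎

## References

[AB05] D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* 15 (2005), 1047–1110.

[BCV16] J.-B. Baillon, R. Cominetti, and J. Vaisman. A sharp uniform bound for the distribution of sums of Bernoulli trials. *Combin. Probab. Comput.* 25 (2016). arXiv:0806.2350, Theorem 1.

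[Ciu01] M. Ciura. Best increments for the average case of Shellsort. *FCT 2001*, LNCS 2138, 106–117.

[DW26] C. Du and Z. Wan. Shellsort with $O(n\log n)$ average-case complexity. arXiv:2611.27671, 2026.

[JK97] S. Janson and D. E. Knuth. Shellsort with three increments. *Random Structures Algorithms* 10 (1997), 125–142.

[JLV00] T. Jiang, M. Li, and P. Vitányi. A lower bound on the average-case complexity of Shellsort. *J. ACM* 47 (2000), 905–911.

[Knu98] D. E. Knuth. *The Art of Computer Programming*, vol. 3, 2nd ed., §5.2.1. Addison-Wesley, 1998.

[Liu26] B. Liu. A new gap sequence for Shellsort: RL-driven algorithm discovery beyond $N^{4/3}$. arXiv:2609.29881, 2026.

[Mon78] H. L. Montgomery. The analytic principle of the large sieve. *Bull. Amer. Math. Soc.* 84 (1978), 547–567.

[Pet75] V. V. Petrov. *Sums of Independent Random Variables*, Chapter V. Springer, 1975.

[Pra72] V. R. Pratt. *Shellsort and Sorting Networks*. Technical Report STAN-CS-72-260, Stanford University, 1972.

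[She59] D. L. Shell. A high-speed sorting procedure. *Comm. ACM* 2(7) (1959), 30–32.

[Tok92] N. Tokuda. An improved Shellsort. *Proc. 12th IFIP World Computer Congress* (1992), 449–457.

[Wat59] G. N. Watson. A note on gamma functions. *Edinburgh Math. Notes* 42 (1959), 7–9.

[Wei26a] Pang Wei. Classical Shellsort with optimal expected comparisons. arXiv:2612.17925, 2026.

[Wei26b] Pang Wei. Average-case Shellsort: pass–comparison tradeoffs and deterministic construction. arXiv:2612.04763, 2026.

[Yao80] A. C.-C. Yao. An analysis of $(h,k,1)$-Shellsort. *J. Algorithms* 1 (1980), 14–50.

[Zan26] Z. Zang. Improved lower bounds of the time complexity of Shellsort. arXiv:2607.08997, 2026.
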